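# Uniqueness and Recovery of Root Causes for Typical Occurrences of Rare Events

Claude

*Autonomous unpublished manuscript*

**Abstract.** Explanation scores measure how much of the surprise of an event is removed by a set of root causes. In the worst case many unrelated sets score well, and finding the best one takes exhaustive search. We show that these difficulties disappear for typical occurrences as the probability $p$ of the event tends to zero. This holds in every structural causal model with independent noise, uniformly in the number $n$ of mechanisms. Charge a price for each mechanism named as a root cause. For all but a vanishing fraction of prices, the best set (possibly empty) is unique, and each of its members is counterfactually necessary with probability close to one. Given the noise values and a simulator, it is recovered from $O(p^{-1}\log n)$ runs. We also characterize the rare events that $k$ root causes explain almost completely. The proofs rest on a level-$k$ inequality for arbitrary product spaces.

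## 1 Introduction

After an outage, a crash or a disease, one asks for *the* root causes. The question presupposes that a few mechanisms account for the event, that no rival set accounts for it equally well, and that repairing any one of them would have prevented it. Each presupposition can fail in a small causal model, and large models seem to leave more room for failure.

Haghighat & Janzing (2026) made the quality of such explanations measurable. Once a pathway of binary events is fixed, their score is additive up to a constant, and root causes can be selected greedily. Their work leaves open whether a different pathway would give different root causes, whether each root cause is individually necessary, and how to search a large system. It discusses when to expect few root causes, with criteria for sums of independent variables. We address these questions for general models.

**Our contributions.** We consider structural causal models with independent noise, with no assumption on the graph, the mechanisms or the tails. Root causes are mechanisms, and the occurrence to be explained is drawn from the model conditional on the event. As the event becomes rare, the following hold with probability tending to one, uniformly in the size of the model.

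1. The best score available within a set of mechanisms is approximately *supermodular*, simultaneously for all pairs of small sets (Theorem 2.3).
2. For all but a vanishing fraction of prices per root cause, the optimal set is *unique*, and each member is *necessary* with probability close to one. These sets are nested and have approximately additive contributions (Theorem 3.3). They stay optimal when a short pathway, fixed in advance, must be explained too (Theorem 3.5).
3. At such a price, the optimal set can be *found* with a number of simulations logarithmic in the size of the model. The same experiment can *falsify* all sparse explanations at once (Theorem 4.2).

We also give a necessary and sufficient condition for $k$ root causes to suffice (Corollary 5.3).

**Related work.** In **root cause analysis**, Budhathoki et al. (2022) freeze subsets of noise terms and average the resulting log-probabilities by Shapley values. Oesterle et al. (2025) introduce the explanation score and search coalitions in order of size. They point out that several minimal coalitions may explain the same outcome. Orchard et al. (2025) give guarantees for one root cause in polytrees, with much less model knowledge than we use.

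In **formal explainability**, one input can have exponentially many minimal sufficient reasons (Bassan et al., 2024), and small probabilistic ones are hard to find (Wäldchen et al., 2021). Blanc et al. (2021) find explanations for most inputs, with size polynomial in the certificate complexity. Closest to our structural result, Bassan et al. (2026) show that for independent features the sufficiency value is supermodular when averaged over inputs, but not at individual inputs. We show that on the logarithmic scale, approximate supermodularity holds at almost every individual occurrence of a rare event.

Our tools come from the theory of **sharp thresholds**. Bourgain (in Friedgut, 1999) and Keevash et al. (2019, Theorem 1.5) show that an event on the biased cube that responds weakly to the bias is made more likely by fixing some small set of coordinates. The size of that set is determined up to a constant factor. Section 5 uses a larger perturbation than theirs. In return it gives the exact size, covers almost every occurrence, and has a converse. Our level-$k$ inequality builds on the method of Keller et al. (2023), whose inequality assumes that no small set of coordinates has a large effect. Events with root causes violate that assumption, and we remove it by a pointwise normalization.

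Section 2 introduces the score and its supermodularity. Section 3 derives uniqueness, Section 4 describes the simulation experiment, and Section 5 counts root causes. The longer proofs are in the appendices.

## 2 Explaining Events by Mechanisms

Let $X_j=\varphi_j(\mathbf X_{\mathrm{Pa}(j)},U_j)$, $j\in N:=\{1,\dots,n\}$, be an acyclic structural causal model. The noise terms $U_j$ are independent and take values in arbitrary spaces. Let $T$ be a target event, and put
$$p:=P(T),\qquad s:=\log(1/p).$$
An *occurrence* is a noise vector $u$ drawn from $P(\,\cdot\mid T)$. If only $\mathbf X$ is recorded, drawing $u$ from its posterior gives the same law. All statements that hold "with probability" refer to this draw.

**Definition 2.1** (explanation score of mechanisms). For $R\subseteq N$ let $f_R(u):=P(T\mid U_R=u_R)$, and define
$$\mathcal E(R):=1-\frac{\log f_R(u)}{\log p},\qquad \bar{\mathcal E}(R):=\max_{S\subseteq R}\mathcal E(S).$$

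This is the score of Oesterle et al. (2025), applied to noise terms. The number $f_R$ is the probability of $T$ under the soft intervention that makes each mechanism in $R$ behave as it did in the occurrence. We have $\mathcal E(\emptyset)=0$ and $\mathcal E(R)\le1$.

Throughout, $s\geq4$, and the *tolerance* $\varepsilon$ is any number with
$$\varepsilon\ \ge\ \frac{\log(200s)}{s}. \tag{1}$$
For the smallest choice, both $\varepsilon$ and $p^\varepsilon$ tend to zero with $p$. Neither depends on $n$.

**Example 2.2** (overdetermination). Let $T=\{U_1\vee U_2=1\}$ with $P(U_j=1)=\theta$. At $u=(1,1)$, both $\{1\}$ and $\{2\}$ have score $1$, and neither is necessary. This occurrence has conditional probability only $\theta/(2-\theta)$.

A large system has about $n^k$ candidate explanations of size $k$, and $n$ may far exceed $1/p$. A union bound therefore does not show that rival explanations remain unusual. Nevertheless they do:

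**Theorem 2.3** (supermodularity). *With probability at least $1-4p^\varepsilon$, all $R,S\subseteq N$ satisfy*
$$\bar{\mathcal E}(R)+\bar{\mathcal E}(S)\le\bar{\mathcal E}(R\cup S)+\bar{\mathcal E}(R\cap S)+(|R|+|S|+1)\,\varepsilon .$$

The proof is in Appendix B. In particular, if two small sets both score nearly $1$, then so does a subset of their intersection. Appendix E shows that the error term has the right order. For single mechanisms the phenomenon can be seen directly, with small constants.

**Example 2.4** (single root causes). Let $\gamma>1/2$ and $g_i:=f_{\{i\}}/p$. Relative entropy with respect to a product measure is superadditive, so $\sum_i\mathbb E[g_i\log g_i-g_i+1]\le s$. The integrands are nonnegative, which gives
$$\sum_iP\big(\mathcal E(\{i\})\ge\gamma\big)\le \frac{p^\gamma s}{\gamma s-1}.$$
Before conditioning on $T$, these events are independent. Given $T$, two of them therefore hold with probability at most $p^{2\gamma-1}s^2/(2(\gamma s-1)^2)$. For $p=10^{-6}$ and $\gamma=0.8$, this is below $3\cdot10^{-4}$ in every model.

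## 3 Unique Root Causes

### 3.1 Stable Explanations

To trade score against simplicity, charge a price $\lambda$ for each root cause and put
$$V(\lambda):=\max_{R\subseteq N}\{\mathcal E(R)-\lambda|R|\}.$$
A maximizer is called *optimal at $\lambda$*. Ties are unavoidable at prices where the optimal size changes, so we require a small margin.

**Definition 3.1** (stable set). Let $k=|R|$ and $w=6(k+1)\varepsilon$. The set $R$ is *stable at $\lambda$* if $\lambda\ge w+\varepsilon$ and

(i) $\mathcal E(R\setminus J)\le\mathcal E(R)-(\lambda+w)|J|$ for all $J\subseteq R$,

(ii) $\mathcal E(R\cup J)\le\mathcal E(R)+(\lambda-w)|J|$ for all $J\subseteq N\setminus R$.

Every part of a stable set is worth its price, and no extension is. The definition compares $R$ only with its subsets and supersets. In Example 2.2, for small $\theta$ and $\varepsilon$, both singletons are stable at $1/2$.

**Lemma 3.2** (most prices have a stable set). *For every $u$ and $\lambda_0\in(0,1]$, the prices in $[\lambda_0,1]$ without a stable set have Lebesgue measure at most $72\varepsilon/\lambda_0^2$.*

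*Proof.* The function $V$ is convex and piecewise linear with integer slopes. At prices above $\lambda_0/2$, optimal sets have at most $K:=2/\lambda_0$ elements, so $V$ has at most $K$ breakpoints there. Put $w_0:=6(K+1)\varepsilon\le18\varepsilon/\lambda_0$. We may assume $w_0<\lambda_0/2$, since otherwise the claim is trivial. If no breakpoint lies within $w_0$ of $\lambda$, a set optimal at $\lambda$ is also optimal at $\lambda\pm w_0$, and hence stable. This excludes a measure of at most $2w_0K$. ∎

**Theorem 3.3** (unique root causes). *With probability at least $1-14p^\varepsilon$, the following hold for every price $\lambda$ and every set $R$ that is stable at $\lambda$, where $k=|R|$.*

*(a) Uniqueness. $R$ is the only optimal set and the only stable set at $\lambda$. Every $S\subseteq N$ satisfies*
$$\mathcal E(S)-\lambda|S|\ \le\ \mathcal E(R)-\lambda k-4(k+1)\varepsilon\,|S\triangle R| .$$

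*(b) Necessity. For each $i\in R$, redrawing $U_i$ while keeping all other noise values prevents $T$ with probability at least $1-p^\lambda$.*

*(c) Contributions. Every set that is stable at a lower price contains $R$. Let $a_i$ be the supremum of the prices at which $i$ belongs to a stable set, or $0$ if there is none. Then*
$$\{i:a_i>\lambda\}\subseteq R\subseteq\{i:a_i\ge\lambda\},\qquad\Big|\mathcal E(R)-\sum_{i\in R}a_i\Big|\le36k^3\varepsilon .$$

The proof is in Appendix B. Part (c) says that a typical occurrence comes with a single ranking of its causes, and that its stable explanations are initial segments of this ranking. The additive structure that Haghighat & Janzing (2026) obtain for a fixed pathway thus holds approximately, along these segments, in every model. Nestedness is an approximate version of a classical property of supermodular maximization (Topkis, 1978).

**Relation to probability of necessity.** Haghighat & Janzing (2026, Appendix B) bound the probability that the joint intervention on all root causes is necessary, under monotonicity. They note that this does not cover individual root causes. Part (b) covers each of them, without monotonicity, for a set chosen after seeing the occurrence. The counterfactual in (b) restores the normal random behavior of one mechanism.

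### 3.2 Independence of the Pathway

A pathway explanation must make its intermediate events likely as well as the target.

**Definition 3.4** (pathway score). Let $\mathbf B$ be a discrete function of the noise, such as a list of binary events, with observed value $\mathbf b$. Define
$$\mathcal E^{\mathbf B}(R):=1-\frac{\log P(\mathbf B=\mathbf b,\,T\mid U_R=u_R)}{\log p}.$$

Suppose $\mathbf B=\mathbf X_K$, where $K$ contains $R$ and its parents. Then the condition $U_R=u_R$ may be replaced by $do(\mathbf X_R=\mathbf x_R)$, because the two systems of equations have the same solutions with $\mathbf X_K=\mathbf x_K$. For a binary network with $\mathbf B=\mathbf X$ and $\mathbf b=\mathbf 1$, we recover the pathway explanation score of Haghighat & Janzing (2026).

**Theorem 3.5** (short pathways have the same root causes). *Fix in advance any $\mathbf B$ with at most $p^{-\varepsilon}$ values. With probability at least $1-14p^\varepsilon$, every set $R$ that is stable at some $\lambda$ satisfies*
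$$\mathcal E(R)-(|R|+2)\varepsilon\le\mathcal E^{\mathbf B}(R)\le\mathcal E(R)$$
*and is the unique maximizer of $\mathcal E^{\mathbf B}(S)-\lambda|S|$.*

Two investigators may therefore track different lists of up to $\varepsilon\log_2(1/p)$ intermediate events. At a price with a stable set, they will typically name the same root causes.

## 4 Finding and Falsifying Explanations

**Definition 4.1** (replay). Let $\rho=p^\lambda$. A *replay* of $u$ puts each mechanism in a set $A$ independently with probability $\rho$, keeps $u_A$, redraws the other noise terms, and runs the model. The event *recurs* with probability $W:=\mathbb E_Af_A(u)$. The *replay score* is
$$\mathcal E_{\rm rep}(\lambda):=1-\frac{\log W}{\log p}.$$

Replay is the noise operator of Boolean analysis. Similar experiments appear in models of human counterfactual reasoning (Lucas & Kemp, 2015) and in saliency by random masking (Petsiuk et al., 2018).

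The probability $W$ sums over all $2^n$ sets, and a typical $A$ has $\rho n$ elements, which may be a huge number. Even so, one small set determines the outcome.

**Theorem 4.2** (replay reveals the optimal explanation). *Fix $\lambda\ge3\varepsilon$. With probability at least $1-30p^\varepsilon$ both of the following hold.*

*(a)* $\quad V(\lambda+\varepsilon)-\varepsilon\ \le\ \mathcal E_{\rm rep}(\lambda)\ \le\ V(\lambda-3\varepsilon)+2\varepsilon.$

*(b) If $R$ is stable at $\lambda$, then $\big|W/(\rho^{|R|}f_R)-1\big|\le p^\varepsilon$. Moreover, the law of $A$ given recurrence is within total variation distance $p^\varepsilon$ of the unconditional law of $A\cup R$.*

The proof is in Appendix C. By (a), every set satisfies
$$\mathcal E(R)\le\mathcal E_{\rm rep}(\lambda)+(\lambda+\varepsilon)|R|+\varepsilon .$$
A low recurrence rate thus refutes all sparse explanations, including those that nobody has proposed. By (b), the root causes are what the recurrences have in common:

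**Corollary 4.3** (recovery). *On the event of Theorem 4.2, let $R$ be stable at $\lambda$, and let $\delta\in(0,1)$. Replay until $T$ has recurred $M=\lceil8\log(n/\delta)\rceil$ times, and output the mechanisms kept in more than half of the recurrences. The output equals $R$ with probability at least $1-\delta$. The expected number of runs is at most*
$$2M\,p^{-(1-\mathcal E(R)+\lambda|R|)}\le 2M/p .$$

*Proof.* Both $\rho$ and $p^\varepsilon$ are at most $1/8$. In a recurrence, a member of $R$ is therefore kept with probability at least $7/8$, and any other mechanism with probability at most $1/4$. By Hoeffding's inequality, each mechanism is misclassified with probability at most $e^{-M/8}\le\delta/n$. The expected number of runs is $M/W$. Finally $W\ge\rho^{|R|}f_R/2$, and condition (i) gives $\mathcal E(R)\ge\lambda|R|$. ∎

The procedure uses neither the graph nor the structural equations, beyond the ability to run them. Its cost is at most twice that of observing the event $M$ times by plain simulation.

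For strong explanations the cost is much lower. Take equality in (1), and suppose that $\mathcal E(R)\ge1-\varepsilon$ and that condition (i) holds at $\lambda=(6k+7)\varepsilon$, where $k=|R|\geq 1$. Then $R$ is stable at this price, and $(\log(1/p))^{O(k^2)}\log(n/\delta)$ runs suffice on average.

Appendix E shows that the factor $\log n$ is necessary, and that atypical occurrences can require of order $\binom nk$ runs.

## 5 How Many Root Causes to Expect

For sums, large deviations typically come from a single term under subexponential tails (Armendáriz & Loulakis, 2011) and from all terms under Gaussian tails. In a general model, the deciding quantity is the response of the event to giving every mechanism several chances.

**Definition 5.1** (stressed probability). Draw $L$ independent copies of each $U_j$. For an event $T'$, let $P_L(T')$ be the probability that some choice of one copy per mechanism produces $T'$.

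If $T'$ is increasing in real-valued noise, this is its probability when each noise term is replaced by the maximum of $L$ copies.

**Theorem 5.2** (stress counts root causes). *Let $L=p^{-\lambda}$ be an integer, where $\lambda\ge3\varepsilon$, and let $\kappa\ge0$.*

*(a) Suppose $T'\subseteq T$ and $P_L(T')\le L^\kappa p$. With probability at least $P(T'\mid T)-31p^\varepsilon$, some set $R$ satisfies*
$$1-\mathcal E(R)+(\lambda-3\varepsilon)|R|\le\kappa\lambda+3\varepsilon .$$

*(b) Conversely, let $T'$ consist of the occurrences at which some $R$ satisfies $1-\mathcal E(R)+(\lambda+\varepsilon)|R|\le\kappa\lambda$. Then $P_L(T')\le10L^\kappa p$.*

The proof is in Appendix D.

**Corollary 5.3** (characterization). *Fix $k$. For any sequence of models and events with $p\to0$, the following are equivalent.*

1. *$\max_{|R|\le k}\mathcal E(R)\to1$ in probability.*
2. *There are events $T'\subseteq T$ with $P(T'\mid T)\to1$, and integers $L$ with $\log s=o(\log L)$ and $\log L=o(s)$, such that $P_L(T')\le L^{k+o(1)}p$.*

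*Proof.* Take equality in (1). The conditions on $L$ then mean that $\varepsilon=o(\lambda)$ and $\lambda\to0$. Under statement 2, part (a) gives a set with $|R|\le k+o(1)$ and score $1-o(1)$. Under statement 1, choose $d\to0$ such that the score $1-d$ is reached with probability tending to one. Choose $L$ so that $\lambda\to0$ and $d+\varepsilon=o(\lambda)$, and apply (b) with $\kappa=k+(d+k\varepsilon)/\lambda$. ∎

**Example 5.4** (heavy tails). Let the $U_j$ be Fréchet variables with a common index $\alpha$. Let $Y$ be a nondecreasing function of them that is homogeneous of degree one. This includes every network of positively weighted sums, maxima, minima and geometric means. The maximum of $L$ copies of $U_j$ has the law of $L^{1/\alpha}U_j$. For $T=\{Y>y\}$ we thus have
$$P_L(T)=P(Y>yL^{-1/\alpha}).$$
If the tail of $Y$ is regularly varying with index $\beta>0$, this equals $L^{\beta/\alpha+o(1)}p$ as $y\to\infty$, for $L$ as in Corollary 5.3. By Theorem 5.2(a), a typical extreme is explained with score $1-o(1)$ by at most $\lfloor\beta/\alpha\rfloor$ mechanisms. For a sum, $\beta=\alpha$ and one root cause suffices. The conclusion also holds for networks that grow with $y$, whenever the same bound on $P_L(T)$ does.

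## 6 Discussion

Rival explanations, redundant causes and exhaustive search are real features of causal explanation. At prices with a stable set, our results confine them to a vanishing fraction of the occurrences of a rare event, however large the system is.

The results have three limitations. First, the occurrence must be drawn from the model given the event. A fault is covered if it is modeled as a rare noise value, whereas an arbitrary unmodeled shift can produce Example 2.2. Second, uniqueness concerns mechanisms. Hard interventions on variables remain redundant, as a chain of copies shows. Third, the guarantees are asymptotic in rarity. With our constants, a nonempty stable set requires $\log(1/p)$ in the hundreds. Example 2.4 shows that realistic values suffice to exclude rival single causes, but we have not proved comparable constants in general.

## Impact Statement

This work is theoretical. It may support the auditing of explanations given by people or AI systems when a simulator is available. Its conclusions depend on the model being correct, and a root cause in our sense carries no implication of blame.

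## A A Self-Normalized Level-$k$ Inequality

In the appendices, expectations and norms refer to the product law of the noise unless a condition is shown. For a bounded function $g$, let $g_R:=\mathbb E[g\mid U_R]$, defined everywhere by integrating out the other coordinates. Let $\mathbb E_i$ integrate out coordinate $i$. The Efron–Stein components are
$$g^{=R}:=\sum_{S\subseteq R}(-1)^{|R\setminus S|}g_S=\prod_{i\in R}(1-\mathbb E_i)\,g_R .$$
The maps $g\mapsto g^{=R}$ are mutually orthogonal projections that sum to the identity. With $A$ as in Definition 4.1,
$$K_\rho g:=\mathbb E_Ag_A=\sum_R\rho^{|R|}g^{=R}.$$

Let $q\ge4$ be an even integer and put $c:=16q$. The first lemma is a moment bound of a known type (Giné et al., 2000). We derive the form we need by the replacement argument of Keevash et al. (2019), with the Gaussian encoding of Keller et al. (2023).

**Lemma A.1** (moments). *Let $\Phi=\sum_{|R|=k}\Phi_R$, where the $\Phi_R=\Phi_R^{=R}$ are bounded. Put*
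$$v_S:=\sum_{R\supseteq S}\mathbb E[\Phi_R^2\mid U_S],\qquad v:=\max_S\,q^{|S|}\sup v_S .$$
*Then $\|\Phi\|_q^2\le(9q)^kv$.*

*Proof.* We may assume that the noise spaces are finite. Indeed, conditioning on products of finite partitions preserves the hypothesis, does not increase $v$, and approximates $\Phi$ in $L^q$.

Let $G_i$ be a linear isometry from the centered functions of $U_i$ into a space of centered Gaussian variables, independently for each $i$. Let $a$ be a constant and $d$ a centered function of $U_i$. Expand $(a+d)^q$ to second order, and bound the remainder separately for $|d|\le|a|/q$ and for $|d|>|a|/q$. This gives
$$\mathbb E(a+d)^q\le a^q+e\tbinom q2a^{q-2}\,\mathbb Ed^2+(2q)^q\,\mathbb Ed^q\le\mathbb E(a+2G_id)^q+\mathbb E(2qd)^q .$$
The second step holds because the odd Gaussian moments vanish and the remaining terms are nonnegative.

Applying this inequality in each coordinate in turn yields
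$$\|\Phi\|_q^q\le\sum_S\Big\|\prod_{i\in S}2q(1-\mathbb E_i)\prod_{i\notin S}\big(\mathbb E_i+2G_i(1-\mathbb E_i)\big)\Phi\Big\|_q^q .$$
Fix $u_S$ and let $j=|S|\le k$; larger sets contribute zero. The function inside the norm is $2^kq^j$ times a Gaussian polynomial of degree $k-j$ with second moment $v_S(u_S)$. A Gaussian polynomial $Q$ of degree $m$ satisfies $\|Q\|_q\le(q-1)^{m/2}\|Q\|_2$ (Janson, 1997, Chapter 5). Hence
$$\|\Phi\|_q^q\le(4q)^{kq/2}\sum_S\mathbb E\big(q^{|S|}v_S\big)^{q/2}\le(4q)^{kq/2}\,v^{q/2-1}\sum_Sq^{|S|}\,\mathbb Ev_S .$$
The last sum equals $(1+q)^kv_\emptyset\le(1+q)^kv$. Finally, $4(1+q)^{2/q}\le4\sqrt5<9$. ∎

Call $g$ *admissible* if $0\le g\le e^q$ and $\mathbb Eg\le1$. Then $\|g\|_{q/(q-1)}\le e$, so Hölder's inequality gives
$$|\mathbb E[g\Phi]|\le e\|\Phi\|_q. \tag{2}$$
Put $\bar g_R:=\max\{1,\max_{S\subseteq R}g_S\}$.

**Theorem A.2** (self-normalized level-$k$ inequality). *For every admissible $g$ and every $k\geq 0$,*
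$$\sum_{|R|=k}\mathbb E\,\frac{(g^{=R})^2}{\bar g_R}\le e^2c^k. \tag{3}$$
*Moreover, for $|S|=j\le k$ and every $u_S$,*
$$\sum_{R\supseteq S,\,|R|=k}\mathbb E\Big[\Big(\frac{g^{=R}}{\bar g_R}\Big)^2\,\Big|\,u_S\Big]\le4^je^2c^{k-j}. \tag{4}$$

*Proof.* We first show that (3) at level $k-j$, for all admissible functions, implies (4). Fix $u_S$. For $I\subseteq S$ let $h^I:=g_{I\cup(N\setminus S)}/\bar g_I$. This is an admissible function of the coordinates outside $S$. For $R\supseteq S$,
$$g^{=R}=\sum_{I\subseteq S}(-1)^{|S\setminus I|}\,\bar g_I\,(h^I)^{=R\setminus S},\qquad \bar g_R\ge\bar g_I\,\bar h^I_{R\setminus S}.$$
By Cauchy–Schwarz and $\bar h^I_{R\setminus S}\ge1$,
$$\Big(\frac{g^{=R}}{\bar g_R}\Big)^2\le2^j\sum_{I\subseteq S}\frac{\big((h^I)^{=R\setminus S}\big)^2}{\bar h^I_{R\setminus S}} .$$
Summing over $R$ and applying (3) to each $h^I$ gives (4).

We now prove (3) by induction on $k$, simultaneously for all product spaces. The case $k=0$ is clear. For $k\geq1$, let $H$ be the left side of (3), and put
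$$\phi_R:=g^{=R}/\bar g_R,\qquad\Phi_R:=\phi_R^{=R},\qquad\Phi:=\sum_{|R|=k}\Phi_R .$$
Then $H=\mathbb E[g\Phi]$. In the notation of Lemma A.1, $v_\emptyset\le\sum_R\mathbb E\phi_R^2\le H$.

For $|S|=j\ge1$, regard $u_S\mapsto(\phi_R(u_S,\cdot))_{R\supseteq S}$ as a function with values in a direct sum of $L^2$ spaces. By the induction hypothesis, (4) bounds its squared supremum norm. The operators $1-\mathbb E_i$ with $i\in R\setminus S$ are contractions on the summand indexed by $R$. Each $1-\mathbb E_i$ with $i\in S$ at most doubles the supremum norm. Therefore
$$q^jv_S\le q^j\,16^je^2c^{k-j}=e^2c^k .$$
Lemma A.1 and (2) now give $H^2\le e^2c^k\max\{H,e^2c^k\}$, and so $H\le e^2c^k$. ∎

**Lemma A.3** (replay without further root causes). *Let $g$ and $h$ be admissible. Suppose that $h_J\le r^{|J|}$ for all $J$, where $r\ge1$ and $c\rho r\le1/8$. Then*
$$\mathbb E[h\,K_\rho g]\le\mathbb Eh+9c\rho r .$$

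*Proof.* Let $h^{=k}:=\sum_{|R|=k}h^{=R}$. Since $\bar h_R\le r^k$ for $|R|=k$, inequality (4) shows that Lemma A.1 applies to $h^{=k}$ with $v\le e^2r^{2k}c^k$. Thus $\|h^{=k}\|_q\le e(cr)^k$. By (2),
$$\mathbb E[h\,K_\rho g]=\sum_k\rho^k\,\mathbb E[g\,h^{=k}]\le\mathbb Eh+e^2\sum_{k\ge1}(c\rho r)^k\le\mathbb Eh+9c\rho r. \qquad∎$$

## B Proofs of Theorems 2.3, 3.3 and 3.5

From now on, $q$ is the smallest even integer with $q\ge s$. Put
$$\Lambda:=p^{-\varepsilon},\qquad f:=1_T,\qquad F_R:=\max_{S\subseteq R}f_S\ \ge p .$$
Then $c\le24s$, and (1) gives $\Lambda\ge8c$.

### B.1 A Union Bound That Does Not Depend on $n$

Call $R$ *essential* at $u$ if $f_R\ge c^{|R\setminus S|}f_S$ for all $S\subseteq R$. Let $\chi_R$ be the indicator of this property, which depends only on $u_R$. An essential set has $f_R\ge c^{|R|}p$, so $|R|\le s/4$. Stable sets are essential, and so are sets that are optimal at a price of at least $\varepsilon$.

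A *core* of a set $S$ is a subset $S'$ that maximizes $f_{S'}c^{-|S'|}$. It is essential and satisfies
$$F_S\le c^{|S\setminus S'|}f_{S'}. \tag{5}$$

**Lemma B.1** (few sets are essential). *For all $I\subseteq N$ and $j\ge0$,*
$$\sum_{R\supseteq I,\ |R\setminus I|=j}\mathbb E[f_R\chi_R\mid U_I]\le8c^jF_I .$$
*In particular, $\sum_{|R|=k}P(R\text{ is essential}\mid T)\le8c^k$.*

*Proof.* Fix $u_I$. The function $g:=f(u_I,\cdot)/F_I$ is admissible. If $R=I\cup J$ is essential, with $J$ disjoint from $I$ and $|J|=j$, then $\bar g_J=g_J=f_R/F_I$. Since $j/c\le1/64$,
$$|g^{=J}|\ge\big(2-(1+1/c)^j\big)g_J\ge0.98\,g_J .$$
Hence $g_J\chi_R\le(g^{=J})^2/(0.98^2\,\bar g_J)$. Apply (3) and use $e^2/0.98^2<8$. ∎

**Lemma B.2** (union bound). *Let $Z_R\ge0$ be random variables with $\mathbb E[Z_R\mid T,U_R]\le1$ whenever $R$ is essential. With probability at least $1-10/\Lambda$, every essential set $R$ has $Z_R\le\Lambda^{|R|+1}$.*

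*Proof.* By Markov's inequality and Lemma B.1, the failure probability is at most $\sum_{k\ge0}8c^k\Lambda^{-k-1}\le10/\Lambda$. ∎

### B.2 Proof of Theorem 2.3

We claim that with probability at least $1-4/\Lambda$, all essential sets $R,S$ satisfy
$$f_Rf_S\le\Lambda^{|R|+|S|+1}f_{R\cup S}\,F_{R\cap S}. \tag{6}$$
This is trivial if either set is empty. Let $|R|=k\ge1$ and $|S|=m\ge1$. The event that both are essential and (6) fails depends only on $U_{R\cup S}$, whose density given $T$ is $f_{R\cup S}/p$. Its probability given $T$ is therefore at most
$$\Lambda^{-k-m-1}\,\mathbb E\Big[\frac{f_R\chi_R}{p}\cdot\frac{f_S\chi_S}{F_{R\cap S}}\Big].$$
Condition on $U_R$, and group the sets $S$ by $I=R\cap S$. By independence, $\mathbb E[f_S\chi_S\mid U_R]=\mathbb E[f_S\chi_S\mid U_I]$. By Lemma B.1, the conditional expectations of the second factor sum to at most $2^k\cdot8c^m$. A second application of Lemma B.1 handles the sum over $R$. The total failure probability is at most
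$$\frac{64}\Lambda\sum_{k,m\ge1}\Big(\frac{2c}\Lambda\Big)^k\Big(\frac c\Lambda\Big)^m\le\frac{64}{21\Lambda}<\frac4\Lambda .$$

For arbitrary $R$ and $S$, apply (6) to their cores and use (5). This gives $F_RF_S\le\Lambda^{|R|+|S|+1}F_{R\cup S}F_{R\cap S}$. Taking logarithms proves the theorem. ∎

### B.3 Proof of Theorem 3.3

We work on the event that (6) holds for all essential pairs.

*(a)* Let $S\ne R$ be essential and put $d:=|S\triangle R|$. By (6) and the stability of $R$,
$$\mathcal E(S)\le\mathcal E(R)+(\lambda-w)|S\setminus R|-(\lambda+w)|R\setminus S|+(k+|S|+1)\varepsilon .$$
Since $k+|S|+1\le2k+1+d\le2(k+1)d$ and $w=6(k+1)\varepsilon$, the claimed inequality follows. It is trivial for $S=R$.

For general $S$ with core $S'$, inequality (5) and $\lambda-\varepsilon\ge w$ give
$$\mathcal E(S)-\lambda|S|\le\mathcal E(S')-\lambda|S'|-w|S\setminus S'| .$$
Now use $|S\triangle R|\le|S'\triangle R|+|S\setminus S'|$. Every stable set is thus the unique optimal set, so there is at most one stable set at each price.

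*(b)* After $U_i$ is redrawn, $T$ persists with probability $\sigma_i:=f_{N\setminus\{i\}}(u)$. For $i\in R$,
$$\mathbb E[\sigma_i\mid T,U_R]=\frac{\mathbb E[f\sigma_i\mid U_R]}{f_R}\le\frac{f_{R\setminus\{i\}}}{f_R}.$$
Apply Lemma B.2 with $Z_\emptyset:=0$ and $Z_R:=|R|^{-1}\sum_{i\in R}\sigma_if_R/F_{R\setminus\{i\}}$. Outside a further event of probability $10/\Lambda$, condition (i) gives
$$\sigma_i\le k\Lambda^{k+1}p^{\lambda+w}\le p^\lambda ,$$
because $k\le\Lambda$ and $p^w=\Lambda^{-6(k+1)}$.

*(c)* Let $S$ be stable at $\lambda'\le\lambda$, with margin $w'$. Combine (6) with condition (i) for $R$ and condition (ii) for $S$. This gives
$$(\lambda-\lambda'+w+w')\,|R\setminus S|\le(k+|S|+1)\varepsilon<w+w' .$$
Hence $R\subseteq S$, and the two inclusions follow.

By (a), $V(\lambda)=\mathcal E(R)-\lambda k$. Since $V$ vanishes on $[1,\infty)$,
$$\mathcal E(R)-\lambda k=\int_\lambda^\infty-V'(t)\,dt,\qquad\sum_{i\in R}a_i-\lambda k=\int_\lambda^\infty\#\{i\in R:a_i>t\}\,dt .$$
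Both integrands lie in $[0,k]$, and $V$ has at most $k$ breakpoints above $\lambda$. Suppose that $t>\lambda+w$ and that no breakpoint lies within $w$ of $t$. Then a set optimal at $t$ is stable, has size $-V'(t)$, and lies in $R$. By the inclusions applied at $t$, the integrands agree for all but finitely many such $t$. The integrals therefore differ by at most $k(2k+1)w\le36k^3\varepsilon$. ∎

### B.4 Proof of Theorem 3.5

Let $\pi_R:=P(\mathbf B=\mathbf b\mid T,u_R)$, evaluated at the observed $\mathbf b$. Since $\mathbf B$ has at most $\Lambda$ values, $\mathbb E[1/\pi_R\mid T,U_R]\le\Lambda$. By Lemma B.2, with probability at least $1-10/\Lambda$ all essential sets have $\pi_R\ge\Lambda^{-|R|-2}$. This is the lower bound on $\mathcal E^{\mathbf B}(R)$.

The bound $\mathcal E^{\mathbf B}(S)\le\mathcal E(S)$ holds for every $S$. Theorem 3.3(a) needs only (6), and its gap $4(|R|+1)\varepsilon$ exceeds $(|R|+2)\varepsilon$. So $R$ remains the unique maximizer. ∎

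## C Proof of Theorem 4.2

We use Lemma B.2 three times. Fix a set $R$ of size $k$ and a value $u_R$ that makes it essential. For $I\subseteq R$ put $W_I:=\mathbb E_Af_{I\cup(A\setminus R)}$, so that
$$W=\sum_{I\subseteq R}\rho^{|I|}(1-\rho)^{k-|I|}W_I. \tag{7}$$

**Lower bound in (a).** For each $A$ we have $\mathbb E[f_R/f_{R\cup A}\mid T,u_R]\le1$. By Jensen's inequality, the same holds for $Z_R:=f_R/W_R$. Lemma B.2 and (7) give
$$W\ge\rho^kW_R\ge\Lambda^{-1}(\rho/\Lambda)^kf_R$$
for all essential $R$. Take $R$ optimal at $\lambda+\varepsilon$.

**A common estimate.** For $r\ge1$ with $c\rho r\le1/8$, define
$$\mathcal A:=\{f_{R\cup J}\le r^{|J|}f_R\ \text{ for all }J\subseteq N\setminus R\},\qquad h:=f\,1_{\mathcal A}/f_R .$$
We regard $h$ as a function of the coordinates outside $R$, and below we integrate over these only. Then $\mathbb E[1_{\mathcal A}Z\mid T,u_R]=\mathbb E[hZ]$ for every $Z\geq 0$.

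The function $h$ is admissible. It also satisfies $h_J\le r^{|J|}$, because $h_J\le f_{R\cup J}/f_R$ and $h_J$ vanishes wherever this ratio exceeds $r^{|J|}$. Furthermore, $W_I/F_I=K_\rho g$ for the admissible function $g=f_{I\cup(N\setminus R)}/F_I$. Lemma A.3 gives
$$\mathbb E[hW_I]\le(\mathbb Eh+9c\rho r)F_I\le3F_I. \tag{8}$$

**Upper bound in (a).** Take $r=1/(\rho\Lambda)$. By (8), Lemma B.2 applies to
$$Z_R:=\frac{1_{\mathcal A}}{3\cdot2^k}\sum_{I\subseteq R}\frac{W_I}{F_I}.$$
Let $R$ be optimal at $\lambda-\varepsilon$. Then $R$ is essential, $\mathcal A$ holds, and $\rho^{|I|}F_I\le(\rho\Lambda)^kf_R$ for all $I\subseteq R$. By (7),
$$W\le3\cdot2^k\Lambda^{k+1}(\rho\Lambda)^kf_R\le\Lambda^2(\rho\Lambda^3)^kf_R .$$
Thus $\mathcal E_{\rm rep}(\lambda)\le\mathcal E(R)-(\lambda-3\varepsilon)k+2\varepsilon\le V(\lambda-3\varepsilon)+2\varepsilon$.

**Part (b).** Consider sizes $k$ with $\lambda\ge w+\varepsilon$. Put $\eta:=p^w=\Lambda^{-6(k+1)}$ and $r:=\eta/\rho\ge1$. Condition (ii) of stability is then the event $\mathcal A$. Condition (i) depends only on $u_R$. Assume that it holds, so that $F_I\le(\rho\eta)^{k-|I|}f_R$ for all $I\subseteq R$.

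Let $\mu$ and $\mu_R$ be the laws of $A$ and $A\cup R$, and put $g:=f(u_R,\cdot)/f_R$. Since $\mu(A)=\rho^k\mu_R(A)$ for $A\supseteq R$,
$$D:=\sum_A\Big|\frac{\mu(A)f_A}{\rho^kf_R}-\mu_R(A)\Big|\le\mathbb E_A|g_{A\setminus R}-1|+\sum_{I\subsetneq R}\rho^{|I|-k}\frac{W_I}{f_R}.$$
By (8), the last sum contributes at most $3((1+\eta)^k-1)\le6k\eta$ to $\mathbb E[hD]$.

For the first term, write $|y-1|=(y-1)+2(1-y)_+$. By (8) with $I=R$, the linear part contributes at most $9c\eta$. Since $h\le g$ and $\mathbb Eg=1$, Pinsker's inequality gives
$$2\,\mathbb E[h(1-g_J)_+]\le2\,\mathbb E[g_J(1-g_J)_+]\le\mathbb E|g_J-1|\le\sqrt{2\,\mathbb E[g_J\log g_J]} .$$
The set $J=A\setminus R$ contains each coordinate outside $R$ with probability $\rho$. Shearer's inequality for relative entropy with respect to a product measure therefore gives
$$\mathbb E_A\,\mathbb E[g_J\log g_J]\le\rho\,\mathbb E[g\log g]\le\rho s\le\eta s .$$
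Altogether,
$$\mathbb E[hD]\le(6k+9c)\eta+\sqrt{2\eta s}\le\Lambda\sqrt\eta .$$

Apply Lemma B.2 to $Z_R:=D\cdot1\{R\text{ is stable at }\lambda\}/(\Lambda\sqrt\eta)$. It shows that a stable set has $D\le\Lambda^{k+2}\sqrt\eta\le1/\Lambda$.

The measure $A\mapsto\mu(A)f_A/(\rho^kf_R)$ has total mass $W/(\rho^kf_R)$, which is thus within $D$ of $1$. Its normalization is the law of $A$ given recurrence. This law is within $\ell^1$ distance $2D$ of $\mu_R$, and hence within total variation distance $D$. ∎

## D Proof of Theorem 5.2

*(a)* We use a planting argument, in the spirit of Mossel et al. (2022). Draw $L$ copies of each noise term, and let $\omega$ be the fraction of the $L^n$ choices that produce $T'$. Let $U$ be the vector of first copies. Given $U=u$, a uniformly random choice is a replay of $u$ with $\rho=1/L$. Hence $W\ge\mathbb E[\omega\mid U]$.

Permuting the copies of any mechanism preserves both $\omega$ and the joint law. Jensen's inequality and this symmetry give
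$$\mathbb E\,\frac{1_{T'}(U)}{W}\le\mathbb E\,\frac{1_{T'}(U)}{\omega}=P(\omega>0)=P_L(T'),$$
with the convention $0/0=0$. Thus $\mathbb E[1_{T'}/W\mid T]\le L^\kappa$. By Markov's inequality, with probability at least $P(T'\mid T)-1/\Lambda$ we have $W\ge1/(\Lambda L^\kappa)$, that is, $\mathcal E_{\rm rep}(\lambda)\ge1-\kappa\lambda-\varepsilon$. On the event of Theorem 4.2, this yields $V(\lambda-3\varepsilon)\ge1-\kappa\lambda-3\varepsilon$, as claimed.

*(b)* At an occurrence in $T'$, a set $R$ that is optimal at $\lambda+\varepsilon$ is essential and satisfies $f_R\ge(L\Lambda)^{|R|}L^{-\kappa}$. Both properties depend only on $u_R$, for which there are $L^{|R|}$ choices among the copies. A union bound, Markov's inequality and Lemma B.1 give
$$P_L(T')\le L^\kappa\sum_R\Lambda^{-|R|}\,\mathbb E[f_R\chi_R]\le8L^\kappa p\sum_{k\ge0}(c/\Lambda)^k\le10L^\kappa p. \qquad∎$$

## E Limits of the Results

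**Example E.1** (the error in Theorem 2.3). Take three groups of $m$ independent bits, each bit equal to $1$ with probability $1/m$. Let $T$ be the event that some group consists of ones only. Then $m^{-m}\le p\le3m^{-m}$, so $\log s\sim\log m$.

Fix $k\geq1$. Given $T$, with probability bounded away from zero, the first two groups contain sets $R$ and $S$ of $k$ ones each. Then $f_R,f_S\ge m^{k-m}$, while $F_{R\cup S}\le3m^{k-m}$ and $F_{R\cap S}=p$. Supermodularity fails by at least
$$\frac{k\log m-\log9}{s}\sim\frac{k\log s}{s}.$$
With equality in (1), Theorem 2.3 allows $(2k+1+o(1))\log s/s$.

**Example E.2** (the factor $\log n$). Let the $U_i$ be uniform on a large finite set. Choose a $k$-set $R$ and values $(z_i)_{i\in R}$ uniformly at random, and let $T=\{U_i=z_i\text{ for all }i\in R\}$. Then $\mathcal E(S)=|S\cap R|/k$, so for small $\varepsilon$ the set $R$ is stable at $1/(2k)$.

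The occurrence $u$ is independent of $R$. If a run reveals only whether $T$ happened, then $t$ runs identify $R$ with probability at most $2^t/\binom nk$.

**Example E.3** (atypical occurrences). Let $U_0,U_1,\dots,U_n$ be bits, with $P(U_0=1)=p_0$ and $P(U_i=1)=\theta$ for $i\geq1$. Fix a hidden $k$-set $R\subsetneq N$. Let $T$ hold if $U_0=1$, or if the set of ones among $U_1,\dots,U_n$ equals $R$ or $N$. As $\theta\to0$, we have $p\to p_0$.

For small $p_0$, $\theta$ and $\varepsilon$, the set $R$ is stable at $1/(2k)$ for the occurrence $u=(0,1,\dots,1)$. A run at any noise vector tests at most one candidate for $R$. Finding $R$ with probability $1/2$ therefore requires of order $\binom nk$ runs, while $p$ stays essentially fixed.
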